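\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\SK}{\mathbb{S}_{\mathcal K}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\QAP}{\textbf{QAP}}
\newcommand{\FR}{\textbf{FR}}
\newcommand{\DNN}{\textbf{DNN}}
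\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Flex}{Flex}

\title{Vertices, Normal Cones, and Rank for the Vontope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The \emph{vontope} is the feasible set of the semidefinite relaxation of the
quadratic assignment problem, \QAP. It is the counterpart of the elliptope,
whose vertices, i.e., points with a full-dimensional normal cone, are exactly
the cut matrices by a theorem of Laurent and Poljak. We determine the vertices
of the vontope: they are exactly the lifted permutation matrices. More
generally, the normal cone at a point of rank $r$ has codimension at least
$\frac34(r-1)$, whatever the order of the problem. The value $r-1$ occurs for
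every $r$, so linear growth is the right order. The proof completes the Gram
vectors of a feasible point to an array of orthogonal projections and counts
the first order deformations of that array. As applications, we bound the rank
of a nearest point in terms of the rank of the derivative of the projection
map, and we find all affine symmetries of the vontope of order $n\geq 5$. The
characterization fails for the doubly nonnegative relaxation, which has a
vertex of rank six for every $n\geq5$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{vertex} of a closed convex set is a point at which the normal cone has
full dimension. Vertices are the points that solve a linear optimization
problem, or a nearest point problem, for an open set of data. For a
semidefinite programming, SDP, relaxation of a discrete problem, a vertex of
rank greater than one is therefore a fractional solution that, for suitable
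data, survives every small perturbation.

Im, Jung, Torregrosa-Bel\'en and Wolkowicz~\cite{IJTW} study projection onto
spectrahedra and compare two of them: the elliptope, from the max-cut problem,
and the set that they name the vontope, from the quadratic assignment problem,
\QAP. The elliptope has no degenerate points. In the vontope, they show, the
vertices that come from permutations stay degenerate after facial reduction,
\FR. Their comparison raises the question of whether the vontope has any other
vertices. We prove that it has none, as one case of an inequality between rank
and normal cones that holds at every point of the set.

\subsection{Vertex Problem}
\label{sec:problem}

Fix $n\geq2$. A \emph{cell} is an element of $E=\{1,\dots,n\}^2$, and a
\emph{line} is a row or a column of $E$. We write $e\sim f$ if $e,f$ are
distinct cells on a common line. Vectors in $\R^{n^2+1}$ and symmetric
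matrices in $\Sc^{n^2+1}$ are indexed by $\{0\}\cup E$, and we use the trace
inner product. Let
\[
\cK=\Big\{y\in\R^{n^2+1}:\ \sum_{e\in L}y_e=y_0\text{ for every line }L\Big\},
\qquad
\SK=\{Y\in\Sc^{n^2+1}:\range Y\subseteq\cK\}.
\]
The \emph{vontope} is
\begin{equation}
\label{eq:vontope}
\cF_n=\{Y\in\SK:\ Y\succeq0,\ Y_{00}=1,\ Y_{ef}=0\text{ for all }e\sim f\}.
\end{equation}
This is the relaxation of Zhao, Karisch, Rendl and Wolkowicz~\cite{ZKRW} with
the gangster constraints, in its facially reduced form;
see~\cite[Section~5.3]{IJTW}. For a permutation $\sigma$, let $y_\sigma$ be the
$0/1$ vector with ones at the index $0$ and at the cells $(i,\sigma(i))$. We
call $Y_\sigma=y_\sigma y_\sigma^T\in\cF_n$ a \emph{lifted permutation}.

We take $\SK$ as the ambient space. The normal cone at $Y\in\cF_n$ and its
codimension are
\[
\cN(Y)=\{C\in\SK:\ip{C}{X-Y}\leq0,\ \forall X\in\cF_n\},
\qquad
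\ell(Y)=\dim\cN(Y)^\perp .
\]
The subspace $\cN(Y)^\perp$ is the lineality space of the tangent cone. Hence
$\ell$ does not depend on the ambient space or on the representation of
$\cF_n$, and it is preserved by affine bijections. The vertices are the points
with $\ell(Y)=0$. Our question is the following.
\begin{quote}
\emph{Is every vertex of $\cF_n$ a lifted permutation? More generally, can a
point of large rank have a normal cone of small codimension?}
\end{quote}
The answer, given in Theorem~\ref{thm:main}, is that
\begin{equation}
\label{eq:main}
\ell(Y)\ \geq\ \tfrac34\,(\rank Y-1),\qquad\forall\,Y\in\cF_n,\ \forall\,n\geq 2.
\end{equation}

\subsubsection{Related Results}

Laurent and Poljak~\cite{LP95,LP96} prove that the vertices of the elliptope
are its rank-one points, and that the dimension of a normal cone there depends
only on the rank. The work closest to ours is by de Carli Silva and
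Tun\c{c}el~\cite{dCST}, who extend the rank-one characterization to the lifted
theta body of every graph and to several related sets. The vontope is a face
of the lifted theta body of the graph $(E,\sim)$. However, a vertex of a face
need not be a vertex of the whole set, and faces of the same kind can have
vertices of higher rank; see Remark~\ref{rem:K5}. A comparison of the numbers
of variables and constraints rules out only ranks greater than $n$ when
$n\geq5$; see Remark~\ref{rem:naive}. We know of no earlier work that asks for
all the vertices of the vontope. The complementary question, of which
objectives lead to a rank-one optimum, is treated in~\cite{CHS} for general
quadratic programs and in~\cite{ChenSoh} for the \QAP.

Several of our tools are borrowed. Gram vectors for lifted assignments are
standard, e.g.,~\cite{AuroraMehta}. Counting first order motions as unknowns,
minus equations, plus dependencies is the Maxwell--Calladine rule of rigidity
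theory~\cite{Calladine}. Arrays of projections that are orthogonal along rows
and columns are the \emph{submagic matrices} of Banica and Skalski~\cite{BS},
which generalize the quantum permutation matrices of Wang~\cite{Wang}. The
latter are related to conic relaxations of graph isomorphism in~\cite{MRV}.
The new steps here are a greedy completion whose deformations embed in those of
the Gram vectors, Lemma~\ref{lem:embed}, and the dimension estimates in
Lemmas~\ref{lem:count} and~\ref{lem:twosums}.

\subsection{Outline}

Section~\ref{sec:background} expresses $\ell(Y)$ through first order motions of
Gram vectors. Section~\ref{sec:completion} constructs the array of projections
and shows that its deformations give such motions.
Section~\ref{sec:vertices} counts the deformations, proves~\eqref{eq:main}, and
examines how tight the bound is. Section~\ref{sec:appl} contains the
applications to nearest points and to symmetries, and the fractional vertex of
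the doubly nonnegative relaxation. Section~\ref{sec:concl} records what remains
open.

\section{Background}
\label{sec:background}

\subsection{Normal Cones after Facial Reduction}

Write the linear equations in~\eqref{eq:vontope} as $\cA Y=b$, with
$\cA:\SK\to\R^m$ surjective. Thus $\cA H=0$ means that $H_{00}=0$ and
$H_{ef}=0$ for all $e\sim f$. Summing a column of $H$ along a line gives
\begin{equation}
\label{eq:arrow}
H\in\nul\cA\ \implies\ H_{0e}=H_{ee},\quad\forall e\in E.
\end{equation}
The vectors $y_\sigma$ span $\cK$. Hence the average $\hat Y$ of the lifted
permutations is positive definite on $\cK$, i.e., strict feasibility holds in
$\SK$. Under strict feasibility, SDP duality gives the normal cones of a
spectrahedron, see~\cite[Proposition~1]{dCST}:
\begin{equation}
\label{eq:normal}
\cN(Y)=\range\cA^*-\{Z\in\SK:\ Z\succeq0,\ ZY=0\}.
\end{equation}

\subsection{Gram Vectors and Flexes}

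Let $Y\in\cF_n$ have rank $r$, and write $Y=V^TV$ with
$V\in\R^{r\times(n^2+1)}$. The columns $v_0$ and $v_e$, $e\in E$, of $V$ span
$\R^r$. Feasibility of $Y$ is equivalent to
\begin{equation}
\label{eq:gram}
\|v_0\|=1,\qquad
\sum_{e\in L}v_e=v_0\ \text{ for every line }L,\qquad
\ip{v_e}{v_f}=0\ \text{ for }e\sim f.
\end{equation}
So every line is an orthogonal decomposition of $v_0$. Some of the $v_e$ may
be zero.

\begin{definition}
\label{def:flex}
A \emph{flex} of $V$ is a matrix $U\in\R^{r\times(n^2+1)}$ whose columns
satisfy the linearization of~\eqref{eq:gram}:
\[
\ip{u_0}{v_0}=0,\qquad
\sum_{e\in L}u_e=u_0\ \text{ for every line }L,\qquad
\ip{u_e}{v_f}+\ip{v_e}{u_f}=0\ \text{ for }e\sim f.
\]
The space of flexes is denoted $\Flex(V)$. The flexes $\Omega V$ with
$\Omega^T=-\Omega$ are called \emph{trivial}.
\end{definition}

\begin{lemma}
\label{lem:flex}
We have $\cN(Y)^\perp=\{U^TV+V^TU:U\in\Flex(V)\}$ and
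$\ell(Y)=\dim\Flex(V)-\binom r2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:normal}, a matrix $H\in\SK$ is orthogonal to $\cN(Y)$ exactly when
$\cA H=0$ and the quadratic form of $H$ vanishes on $\cK\cap\nul Y$. The second
condition says that $H=U^TV+V^TU$ for some $U$ with rows in $\cK$. For such a
$U$, the first condition says that $U$ is a flex. Finally, $V$ has full row
rank, so $U^TV+V^TU=0$ holds only for the trivial flexes, and these form a
space of dimension $\binom r2$.
\end{proof}

\begin{lemma}
\label{lem:rankone}
The rank-one points of $\cF_n$ are the lifted permutations, and each of them is
a vertex.
\end{lemma}
\begin{proof}
If $r=1$, then by~\eqref{eq:gram} each line has exactly one nonzero $v_e$, and
it equals $v_0=\pm1$. So $Y=Y_\sigma$ for some $\sigma$. Let $U$ be a flex. Then
$u_0=0$. If $v_f=0$, pick $e\sim f$ with $v_e\neq0$ to get $u_f=0$. The line
sums now give $U=0$.
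\end{proof}

\begin{remark}
\label{rem:naive}
We have $d:=\dim\cK=(n-1)^2+1$ and $m=n^3-2n^2+1$, see~\cite{ZKRW}. So
Lemma~\ref{lem:flex} gives $\ell(Y)\geq rd-\binom r2-m$. The right-hand side is
positive for $n<r\leq d$. For $n\geq5$ it is negative for every $r\leq n$, and
in this range we have to use the dependencies among the linearized constraints.
\end{remark}

\section{Completion to an Array of Projections}
\label{sec:completion}

We fix $Y=V^TV\in\cF_n$ of rank $r$. To motivate the construction, suppose
that the vectors on every line span $\R^r$, and let $P_e$ be the orthogonal
projection onto $\R v_e$. These projections sum to $I$ along each line, so
every $u_0\perp v_0$ extends to the flex $u_e=P_eu_0$. In general the lines
span proper subspaces and this fails. We therefore enlarge the projections as
far as possible, and we allow them to move as well.

\subsection{Greedy Completion}

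Fix a total order $<$ on the cells. Define subspaces of $\R^r$ recursively by
\begin{equation}
\label{eq:greedy}
N_e=\Big(\R v_e+\sum_{f\sim e}\R v_f+\sum_{f\sim e,\ f<e}N_f\Big)^{\perp},
\qquad M_e=\R v_e\oplus N_e .
\end{equation}
Let $P_e$ be the orthogonal projection onto $M_e$. For a line $L$, put
\[
P_L=\sum_{e\in L}P_e,\qquad \Pi_L=I-P_L,\qquad A_L=\range\Pi_L,\qquad
a_L=\dim A_L .
\]
We call $A_L$ the \emph{defect} of $L$. Let $\epsilon_L=1$ if $L$ is a row, and
$\epsilon_L=-1$ if $L$ is a column.

\begin{lemma}
\label{lem:completion}
The following hold:
\begin{enumerate}[(i)]
\item\label{it:orth} $P_eP_f=0$ for $e\sim f$, and $P_ev_0=v_e$ for every cell
$e$;
\item\label{it:defect} $\Pi_L$ is the orthogonal projection onto $A_L$, and
$\Pi_Lv_0=0$;
\item\label{it:balance} $\sum_L\epsilon_L\Pi_L=0$;
\item\label{it:disjoint} $A_L\cap A_{L'}=\{0\}$ for every row $L$ and every
column $L'$.
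\end{enumerate}
\end{lemma}
\begin{proof}
Let $e\sim f$ with $f<e$. By~\eqref{eq:greedy}, both $N_e$ and $N_f$ are
orthogonal to $v_e$ and $v_f$, and $N_e\perp N_f$. Hence $M_e\perp M_f$.
Applying $P_e$ to $v_0=\sum_{f\in L}v_f$, for a line $L\ni e$, gives
$P_ev_0=v_e$. This proves~\ref{it:orth}, and~\ref{it:defect} follows. The sum
of the $\Pi_L$ over the rows is $nI-\sum_eP_e$, and so is the sum over the
columns. This proves~\ref{it:balance}.

For~\ref{it:disjoint}, let $e$ be the cell in which $L$ and $L'$ meet. A vector
in $A_L\cap A_{L'}$ is orthogonal to $M_e$ and to every $M_f$ with $f\sim e$.
By~\eqref{eq:greedy} it lies in $N_e\subseteq M_e$, so it is zero.
\end{proof}

\subsection{From Deformations of the Array to Flexes}

The tangent space at $P_e$ to the projections of rank $p_e=\dim M_e$ is
\[
\cT_e=\{Q\in\Sc^r:\ QM_e\subseteq M_e^\perp,\ QM_e^\perp\subseteq M_e\},
\qquad\dim\cT_e=p_e(r-p_e).
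\]
Given $Q_e\in\cT_e$ for all $e\in E$, write $Q_L=\sum_{e\in L}Q_e$. The space
$\R^r$ is the orthogonal sum of $A_L$ and the $M_e$, $e\in L$. In this
decomposition, for distinct $e,f\in L$,
\begin{equation}
\label{eq:blocks}
P_eQ_LP_e=0,\qquad \Pi_LQ_L\Pi_L=0,\qquad P_eQ_LP_f=Q_eP_f+P_eQ_f .
\end{equation}
In particular, $P_LQ_LP_L$ belongs to
\[
\cH_L=\{H\in\Sc^r:\ H=P_LHP_L,\ P_eHP_e=0\text{ for all }e\in L\}.
\]
We can thus define the spaces and the linear map
\begin{equation}
\label{eq:Phi}
\begin{gathered}
\cX=v_0^\perp\times\prod_{e\in E}\cT_e,\qquad
\cZ=\prod_L(\cH_L\times A_L),\qquad \Phi:\cX\to\cZ,\\
\Phi\big(u_0,(Q_e)_e\big)=\big(P_LQ_LP_L,\ \Pi_L(u_0-Q_Lv_0)\big)_L .
\end{gathered}
\end{equation}
The equation $\Phi=0$ says that, to first order, the projections on each line
stay orthogonal and $v_0$ stays in the range of their sum.

A deformation of the subspaces $M_e$ could conceivably leave all the vectors
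$v_e$ fixed. The next lemma shows that the greedy choice~\eqref{eq:greedy}
excludes this.

\begin{lemma}
\label{lem:embed}
The formula $u_e=Q_ev_0+P_eu_0$ defines an injective linear map
$\big(u_0,(Q_e)_e\big)\mapsto\big(u_0,(u_e)_e\big)$ from $\nul\Phi$ to
$\Flex(V)$.
\end{lemma}
\begin{proof}
Let $\big(u_0,(Q_e)_e\big)\in\nul\Phi$. By~\eqref{eq:blocks},
\begin{equation}
\label{eq:QP}
Q_eP_f+P_eQ_f=0,\qquad\forall\,e\sim f.
\end{equation}
Since $P_Lv_0=v_0$ and $P_LQ_LP_L=0$, we have
$Q_Lv_0=\Pi_LQ_Lv_0=\Pi_Lu_0$. Therefore
\[
\sum_{e\in L}u_e=Q_Lv_0+P_Lu_0=u_0 .
\]
For $e\sim f$, Lemma~\ref{lem:completion}\ref{it:orth} and~\eqref{eq:QP} give
$\ip{u_e}{v_f}+\ip{v_e}{u_f}=v_0^T(Q_eP_f+P_eQ_f)v_0=0$. So we obtain a flex.

Suppose that this flex is zero, i.e., $u_0=0$ and $Q_ev_0=0$ for all $e$. We
show that $Q_e=0$ by induction along the order $<$. For every $f\sim e$,
\eqref{eq:QP} gives
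\[
Q_ev_f=Q_eP_fv_0=-P_eQ_fv_0=0 .
\]
Since $Q_ev_0=0$, the sum along a line through $e$ then gives $Q_ev_e=0$. If
$f\sim e$ and $f<e$, then $Q_f=0$ by induction, so $Q_eP_f=0$ and $Q_e$
vanishes on $N_f$. By~\eqref{eq:greedy}, we have shown that $Q_e$ vanishes on
$N_e^\perp\supseteq M_e^\perp$. A matrix in $\cT_e$ that vanishes on
$M_e^\perp$ is zero, by symmetry.
\end{proof}

\section{Characterization of the Vertices}
\label{sec:vertices}

\subsection{Counting Deformations}

We keep the notation of Section~\ref{sec:completion}, and we put
\[
T=\sum_LA_L,\qquad t=\dim T,\qquad q=r-t .
\]
Since $v_0\perp T$, we have $q\geq1$. Let $c$ be the dimension of the space of
self-adjoint operators on $T$ that commute with the restrictions of all the
$\Pi_L$. The following bound involves only the defects. Both $n$ and the ranks
$p_e$ cancel.

\begin{lemma}
\label{lem:count}
The map $\Phi$ in~\eqref{eq:Phi} satisfies
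\[
\dim\nul\Phi\ \geq\ r-1+\frac12\sum_La_L(r-a_L-2)+\binom q2+c+t .
\]
\end{lemma}
\begin{proof}
We have $\sum_{e\in L}p_e=r-a_L$, and each cell lies on two lines. Hence
\begin{align*}
\dim\cX&=r-1+\frac12\sum_L\Big(r(r-a_L)-\sum_{e\in L}p_e^2\Big),\\
\dim\cZ&=\frac12\sum_L\Big((r-a_L)^2-\sum_{e\in L}p_e^2+2a_L\Big).
\end{align*}
The difference is $r-1+\frac12\sum_La_L(r-a_L-2)$. It remains to show that
\begin{equation}
\label{eq:coker}
\codim\range\Phi\ \geq\ \binom q2+c+t .
\end{equation}

Let $\cC$ be the space of matrices in $\Sc^r$ that commute with every $\Pi_L$.
Such a matrix preserves $T$ and $T^\perp$, and its block on $T^\perp$ is
arbitrary. So $\dim\cC=\binom{q+1}2+c$. For $(S,w)\in\cC\times T$, define a
linear functional on $\cZ$ by
\[
\psi_{S,w}\big((H_L,z_L)_L\big)
=\sum_L\epsilon_L\Big(\trace(SH_L)+\ip{w}{H_Lv_0-z_L}\Big).
\]
We claim that it vanishes on $\range\Phi$. Let $H_L=P_LQ_LP_L$ and
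$z_L=\Pi_L(u_0-Q_Lv_0)$. From $S=P_LSP_L+\Pi_LS\Pi_L$, $\Pi_LQ_L\Pi_L=0$ and
$P_Lv_0=v_0$, we get
\[
\trace(SH_L)=\trace(SQ_L),\qquad H_Lv_0-z_L=Q_Lv_0-\Pi_Lu_0 .
\]
The claim follows, because $\sum_L\epsilon_LQ_L=0$ and
$\sum_L\epsilon_L\Pi_L=0$.

Next suppose that $\psi_{S,w}$ vanishes on all of $\cZ$. Varying the $z_L$
shows that $w\perp T$, so $w=0$. Varying the $H_L$ then shows that $P_eSP_f=0$
for $e\sim f$. Also $P_eS\Pi_L=P_e\Pi_LS=0$ for $e\in L$. Hence
$P_eS=P_eSP_e$, and $S$ commutes with every $P_e$. It follows that
$Sv_e=P_eSv_0$. The $v_e$ span $\R^r$, so $S$ is determined by the vector
$Sv_0$. This vector lies in $T^\perp$, since $v_0$ does. Thus the linear map
$(S,w)\mapsto\psi_{S,w}$ has a kernel of dimension at most $q$. Its image has
dimension at least $\binom{q+1}2+c+t-q$, which proves~\eqref{eq:coker}.
\end{proof}

\subsection{Two Families of Projections with the Same Sum}

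We now estimate the contribution of the defects. Only
Lemma~\ref{lem:completion}\ref{it:balance} and~\ref{it:disjoint} are needed, so
we state the estimate separately.

\begin{lemma}
\label{lem:twosums}
Let $A_1,\dots,A_k$ and $B_1,\dots,B_l$ be nonzero subspaces, of dimensions
$a_i$ and $b_j$, of a real Euclidean space of dimension $t\geq1$. Suppose that
their orthogonal projections satisfy
\[
\sum_i\Pi_{A_i}=\sum_j\Pi_{B_j}\succ0,\qquad\text{and that}\qquad
A_i\cap B_j=\{0\},\ \forall\,i,j.
\]
Let $c$ be the dimension of the space of self-adjoint operators that commute
with all these projections, and let
\[
\Theta=\frac12\sum_ia_i(t-1-a_i)+\frac12\sum_jb_j(t-1-b_j)+c .
\]
Then $\Theta\geq\binom t2-\frac t4$. Moreover, $\Theta\geq\binom t2$ unless
$k=l=2$ and all four subspaces have dimension $t/2$.
\end{lemma}
\begin{proof}
Comparing traces and ranks gives $D:=\sum_ia_i=\sum_jb_j\geq t$. Let
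$\alpha=\max a_i$ and $\beta=\max b_j$, and assume by symmetry that
$\alpha\geq\beta$. The trivial intersections give $\alpha+\beta\leq t$; in
particular $t\geq2$. The identity operator shows that $c\geq1$. We have
\[
2\Theta=D(2t-2-\alpha-\beta)+\eta+2c,\qquad
\eta:=\sum_ia_i(\alpha-a_i)+\sum_jb_j(\beta-b_j),
\]
and every term of $\eta$ is nonnegative. If $\alpha+\beta\leq t-1$, then
$2\Theta\geq t(t-1)$. If $\alpha+\beta=t$ and $D\geq t+1$, then
$2\Theta\geq(t+1)(t-2)+2=t(t-1)$. So we may assume that $\alpha+\beta=D=t$, in
which case
\begin{equation}
\label{eq:excess}
2\Theta-t(t-1)=\eta+2c-t .
\end{equation}
This is nonnegative whenever $\eta\geq t-2$. After one largest $a_i$ is removed,
the remaining $a_i$ sum to $\beta$. Each is then at most $\beta$, so together
they contribute at least $\beta(\alpha-\beta)$ to $\eta$. There are four cases.
\begin{enumerate}[(a)]
\item $\alpha\geq\beta+2$. Then
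$\eta-(t-2)\geq\beta(\alpha-\beta)-(\alpha+\beta-2)
=(\beta-1)(\alpha-\beta-2)\geq0$.

\item $\alpha=\beta+1$. The $b_j$ sum to $2\beta+1$. If $\beta\geq2$, one of
them lies between $1$ and $\beta-1$, and it contributes at least $\beta-1$. So,
for every $\beta\geq1$, we get $\eta\geq\beta+(\beta-1)=t-2$.

\item $\alpha=\beta$, and one family has at least three members. The dimensions
in that family sum to $2\beta$ and one of them equals $\beta$. So two of them
lie between $1$ and $\beta-1$, and $\eta\geq2(\beta-1)=t-2$.

\item $\alpha=\beta$ and $k=l=2$. All four subspaces have dimension $t/2$, and
$\eta=0$. By~\eqref{eq:excess}, it suffices to show that $c\geq t/4$.
\end{enumerate}
For (d) we use the classical passage from four projections with a scalar sum
to three anticommuting operators, see e.g.,~\cite{OS}. The reflections
\[
R_1=2\Pi_{A_1}-I,\quad R_2=2\Pi_{A_2}-I,\quad
R_3=I-2\Pi_{B_1},\quad R_4=I-2\Pi_{B_2}
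\]
sum to zero. Put $X_i=R_1+R_i$ for $i=2,3,4$. For distinct $i,j$,
\[
X_iX_j+X_jX_i=(R_1+R_i+R_j)^2-I=0 .
\]
Also $X_2+X_3+X_4=2R_1$, so a subspace that is invariant under the $X_i$ is
invariant under the four projections. The self-adjoint operators
$X_2,X_3^2,X_4^2$ commute, and hence have a common eigenvector $x$. The span of
$x,X_3x,X_4x,X_3X_4x$ is invariant under the $X_i$, and so is its orthogonal
complement. By induction, the space is an orthogonal sum of nonzero invariant
subspaces of dimension at most four. The projections onto these subspaces are
linearly independent and commute with the four given projections. Thus
$c\geq t/4$.
\end{proof}

\subsection{The Rank Inequality}

\begin{theorem}
\label{thm:main}
Let $n\geq2$, and let $Y\in\cF_n$ have rank $r$. Then the following hold:
\begin{enumerate}[(i)]
\item\label{it:bound} $\ell(Y)\geq\frac34(r-1)$.
\item\label{it:better} $\ell(Y)\geq r-1$, except possibly when exactly two rows
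and two columns of the completion~\eqref{eq:greedy} have a nonzero defect and
each of these four defects has dimension $t/2$.
\item\label{it:vertices} $Y$ is a vertex of $\cF_n$ if, and only if, it is a
lifted permutation. In particular, $\cF_n$ has exactly $n!$ vertices.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:flex} and~\ref{lem:embed},
$\ell(Y)\geq\dim\nul\Phi-\binom r2$. If $t=0$, then $q=r$ and
Lemma~\ref{lem:count} gives $\ell(Y)\geq r-1$.

Suppose that $t\geq1$. By Lemma~\ref{lem:completion}\ref{it:balance}, the sum
of the $\Pi_L$ over the rows equals the sum over the columns. This common sum
is $\frac12\sum_L\Pi_L$, so it is positive definite on $T$. In view of
Lemma~\ref{lem:completion}\ref{it:disjoint}, Lemma~\ref{lem:twosums} applies in
$T$ to the nonzero row defects and the nonzero column defects. Substitute
\[
r-a_L-2=(t-1-a_L)+(q-1)
\]
in Lemma~\ref{lem:count}, and use $\frac12\sum_La_L\geq t$ and $q\geq1$. We get
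\[
\dim\nul\Phi\ \geq\ r-1+\Theta+t(q-1)+\binom q2+t
\ =\ r-1+\Theta+\binom r2-\binom t2,
\]
since $\binom r2=\binom t2+tq+\binom q2$. Therefore
\[
\ell(Y)\ \geq\ r-1+\Theta-\binom t2 .
\]
Now~\ref{it:bound} and~\ref{it:better} follow from Lemma~\ref{lem:twosums} and
$t\leq r-1$. Finally, \ref{it:vertices} follows from~\ref{it:bound} and
Lemma~\ref{lem:rankone}.
\end{proof}

\subsection{Tightness and Points of Rank Two}

We next show that no bound larger than $r-1$ is possible. The examples come
from perfect one-factorizations of bipartite graphs, see e.g.,~\cite{Wanless}.

\begin{prop}
\label{prop:tight}
Let $\sigma_1,\dots,\sigma_r$ be permutations such that $\sigma_k^{-1}\sigma_l$
is an $n$-cycle whenever $k\neq l$. Let $Y=\sum_k\mu_kY_{\sigma_k}$, where
$\mu_k>0$ and $\sum_k\mu_k=1$. Then $\rank Y=r$ and $\ell(Y)=r-1$. If $n$ is
prime, then cyclic shifts provide such permutations for every $1\leq r\leq n$.
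\end{prop}
\begin{proof}
No two of the permutations share a cell. So we may take $v_e$ to be
$\sqrt{\mu_k}$ times the $k$-th unit vector of $\R^r$ on the cells of
$\sigma_k$, and $v_e=0$ on the remaining cells. In particular $\rank Y=r$.

Let $U$ be a flex. Every line spans $\R^r$, so $u_e=0$ whenever $v_e=0$. If
$e\sim f$ are cells of $\sigma_k$ and $\sigma_l$, respectively, then
\[
\sqrt{\mu_l}\,(u_e)_l+\sqrt{\mu_k}\,(u_f)_k=0 .
\]
The cells of $\sigma_k$ and $\sigma_l$ form a single cycle under $\sim$. Hence
one parameter for each pair $\{k,l\}$ determines all these coordinates. For a
cell $e$ of $\sigma_k$, the remaining coordinate $(u_e)_k$ is then determined
by $u_0\in v_0^\perp$ and a line sum. Thus $\dim\Flex(V)\leq\binom r2+r-1$, and
$\ell(Y)\leq r-1$. The reverse inequality holds because $Y$ is in the relative
interior of an $(r-1)$-simplex contained in $\cF_n$.
\end{proof}

Since $\lceil\frac34(r-1)\rceil=r-1$ for $r\leq4$, the bound~\eqref{eq:main} is
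best possible for these ranks. For rank two we can compute $\ell$ exactly. The
formula shows that, in contrast to the elliptope, $\ell$ is not a function of
the rank.

Let $r=2$. By~\eqref{eq:gram}, the nonzero vectors on a line are either $v_0$
alone, or an orthogonal basis $v,\,v_0-v$ of $\R^2$. Call the line \emph{fixed}
in the first case. If $k$ cells carry $v_0$, then there are $k$ fixed rows and
$k$ fixed columns. The other cells with $v_e\neq0$ form disjoint cycles under
$\sim$, and along each cycle two vectors $v$ and $v_0-v$ alternate. Let
$\gamma\geq1$ be the number of these cycles.

\begin{prop}
\label{prop:ranktwo}
If $Y\in\cF_n$ has rank two, then $\ell(Y)=\gamma+\max\{k-1,0\}^2$.
Consequently, a point of $\cF_n$ has $\ell=1$ if, and only if, it lies on an
open segment $(Y_\sigma,Y_\tau)$, $\sigma\neq\tau$, where $\sigma^{-1}\tau$ is a
cycle of length $n$ or $n-1$.
\end{prop}
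\begin{proof}
Each flex differs by a unique trivial flex from one with $u_0=0$, so we count
the latter. If $v_e=0$ and $e$ is on a line that is not fixed, then $u_e=0$. The
equations therefore split into one system for each cycle, and one for the
$k\times k$ block where the fixed rows meet the fixed columns. Along a cycle
the $u_e$ alternate between $u$ and $-u$, subject only to $\ip{u}{v_0-2v}=0$.
Since $\|v_0-2v\|=1$, this leaves one parameter. On the block, the equations say
that the $u_e$ lie in the one-dimensional space $v_0^\perp$ and have zero line
sums. This leaves $(k-1)^2$ parameters if $k\geq1$.

By Theorem~\ref{thm:main}, $\ell(Y)=1$ forces $r=2$. By the formula, it is then
equivalent to $\gamma=1$ and $k\leq1$. When $\gamma=1$ we have
$Y=\|v\|^2Y_\sigma+\|v_0-v\|^2Y_\tau$, where $\sigma$ consists of the cells that
carry $v$ or $v_0$, and $\tau$ of those that carry $v_0-v$ or $v_0$. For any
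point of an open segment $(Y_\sigma,Y_\tau)$, the numbers $\gamma$ and $k$ count
the nontrivial cycles and the fixed points of $\sigma^{-1}\tau$. The second
statement follows.
\end{proof}

\section{Applications and Limits of the Characterization}
\label{sec:appl}

\subsection{Nearest Points and Linear Objectives}

Let $P_{\cF}:\SK\to\cF_n$ be the nearest point map. It is Lipschitz continuous,
and so it is differentiable almost everywhere. We show that a solution which is
insensitive to the data must have low rank.

\begin{corollary}
\label{cor:projection}
The following hold:
\begin{enumerate}[(i)]
\item\label{it:atoms} Let $W\in\SK$ be random with a positive density. Then
$P_{\cF}(W)=Y$ has positive probability if, and only if, $Y$ is a lifted
permutation.
\item\label{it:linear} Suppose that $Y$ minimizes $\ip{C}{\cdot}$ over $\cF_n$
for all $C$ in a set whose span has codimension $k$ in $\SK$. Then
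$\rank Y\leq1+\frac43k$.
\item\label{it:derivative} If $P_{\cF}$ is differentiable at $W$, then
$\rank P_{\cF}(W)\leq1+\frac43\rank P_{\cF}'(W)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The set of data that project to $Y$ is $Y+\cN(Y)$, and the set of objectives
minimized at $Y$ is $-\cN(Y)$. So~\ref{it:atoms} and~\ref{it:linear} follow from
Theorem~\ref{thm:main}.

For~\ref{it:derivative}, let $Y=P_{\cF}(W)=V^TV$. It suffices to show that
$\nul P_{\cF}'(W)$ is orthogonal to $\cN(Y)^\perp$, as then
$\rank P_{\cF}'(W)\geq\ell(Y)$. Let $G\in\nul P_{\cF}'(W)$, so that
$Y_s:=P_{\cF}(W+sG)=Y+o(s)$ as $s\to0$. By~\eqref{eq:normal},
\begin{equation}
\label{eq:kkt}
W+sG-Y_s=\cA^*y_s-Z_s,\qquad Z_s\in\SK,\quad Z_s\succeq0,\quad Z_sY_s=0 .
\end{equation}
Taking the inner product with $\hat Y-Y_s\in\nul\cA$ shows that
$\ip{Z_s}{\hat Y}$ is bounded as $s\to0$. Hence $Z_s$ is bounded, and
$Z_sY=Z_s(Y-Y_s)=o(s)$. Since $V^T=YV^T(VV^T)^{-1}$, we get $Z_sV^T=o(s)$.

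Now let $H=U^TV+V^TU\in\cN(Y)^\perp$, see Lemma~\ref{lem:flex}. Then $\cA H=0$,
$\ip{W-Y}{H}=0$ and $\ip{Z_s}{H}=o(s)$. So~\eqref{eq:kkt} gives
\[
s\ip{G}{H}=\ip{Y_s-Y}{H}-\ip{Z_s}{H}=o(s),
\]
and therefore $\ip GH=0$.
\end{proof}

\begin{remark}
For $n\geq3$, the lifted permutations are degenerate points of the facially
reduced system~\cite[Section~5.3]{IJTW}. By Theorem~\ref{thm:main}, \emph{every}
vertex of the vontope is therefore degenerate after \FR.
\end{remark}

\subsection{Symmetries of the Vontope}

Permuting the rows of $E$, permuting its columns, and transposing $E$ all
induce linear symmetries of $\cF_n$. To show that there are no others we use
two known results.
\begin{enumerate}[(a)]
\item The affine hull of the lifted permutations is $\{Y\in\SK:\cA Y=b\}$. This
is the description of the affine hull of the \QAP\ polytope due to Rijal and to
J\"unger and Kaibel, see~\cite{JK}.
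\item Join two permutations $\sigma,\tau$ when $\sigma^{-1}\tau$ is a
transposition. For $n\geq3$, the automorphisms of this graph are the $2(n!)^2$
maps $\sigma\mapsto\pi\sigma^{\pm1}\rho$, where $\pi,\rho$ are
permutations~\cite[Theorem~1.1]{Ganesan}.
\end{enumerate}

\begin{corollary}
\label{cor:aut}
For $n\geq5$, the group of affine bijections of $\cF_n$ onto itself has order
$2(n!)^2$. It is generated by the row permutations, the column permutations,
and the transposition of $E$.
\end{corollary}
\begin{proof}
An affine bijection $\phi$ of $\cF_n$ preserves $\ell$ and midpoints. By
Theorem~\ref{thm:main} it permutes the $Y_\sigma$. Consider the midpoint of
$Y_\sigma\neq Y_\tau$. If $\sigma^{-1}\tau$ is a transposition, then
Proposition~\ref{prop:ranktwo} gives $\ell=1+(n-3)^2$. Otherwise $k\leq n-3$ and
$\gamma\leq n/2$, so that, for $n\geq5$,
\[
\ell\leq\frac n2+(n-4)^2<1+(n-3)^2 .
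\]
Hence $\phi$ induces an automorphism of the graph in (b). It thus agrees on all
the $Y_\sigma$ with a product of the listed symmetries. By (a), the two maps
agree on $\cF_n$.
\end{proof}

\subsection{Failure for the Doubly Nonnegative Relaxation}

The vontope is commonly tightened to the doubly nonnegative, \DNN, relaxation
\[
\cF_n^+=\{Y\in\cF_n:\ Y\geq0\text{ entrywise}\}.
\]
The added inequalities create vertices that are not permutations.

\begin{theorem}
\label{thm:dnn}
For every $n\geq5$, the set $\cF_n^+$ has a vertex of rank six.
\end{theorem}
\begin{proof}
We first construct the point. Index a matrix $\Gamma$ by the ten two-element
subsets, or \emph{pairs}, of $\{1,\dots,5\}$. Put $\Gamma_{pp}=\frac14$, put
$\Gamma_{pp'}=\frac18$ if $p,p'$ are disjoint, and let the other entries be
zero. Then $8\Gamma-2I$ is the adjacency matrix of the Petersen graph, with
eigenvalues $3,1,-2$ of multiplicities $1,5,4$. So $\Gamma$ is the Gram matrix
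of vectors $w_p$ that span $\R^6$. For each $i$, the vector
$\sum_{p\ni i}w_p$ has inner product $\frac14$ with every $w_{p'}$. These five
sums therefore coincide with a single unit vector $v_0$. Put
\[
v_{(i,j)}=w_{\{i,j\}}\ \text{ for distinct }i,j\leq5,\qquad
v_{(i,i)}=v_0\ \text{ for }i>5,
\]
and $v_e=0$ otherwise. Then~\eqref{eq:gram} holds, and $Y=V^TV\in\cF_n^+$ has
rank six.

Let $H\in\SK$ be orthogonal to the normal cone of $\cF_n^+$ at $Y$. That cone
contains $\cN(Y)$ and the normals of the active inequalities. So
$H=U^TV+V^TU$ for a flex $U$, and $H_{ef}=0$ whenever $Y_{ef}=0$. We must show
that $H=0$. If $v_e=0$, then $\ip{u_e}{v_f}=0$ for all $f$, so $u_e=0$. Hence
$u_{(i,i)}=u_0$ for $i>5$.

Next let $\{i,j,k,l,h\}=\{1,\dots,5\}$, $e=(i,j)$, $e'=(j,i)$, and
$z=u_e-u_{e'}$. We claim that $z=0$. If the cell $f$ carries $w_p$ and
$|p\cap\{i,j\}|=1$, then $0=H_{ef}-H_{e'f}=\ip{z}{w_p}$. In particular
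$z\perp v_0-v_e$. Subtracting the identities~\eqref{eq:arrow} for $e$ and $e'$
gives $z\perp v_0-2v_e$. So $z$ is orthogonal to $v_0$ and to every $w_p$ such
that $p$ meets $\{i,j\}$. It is then orthogonal to
\[
w_{\{k,l\}}+w_{\{k,h\}}=v_0-w_{\{k,i\}}-w_{\{k,j\}},
\]
and likewise to the other two pairwise sums of
$w_{\{k,l\}},w_{\{k,h\}},w_{\{l,h\}}$. Thus $z$ is orthogonal to all the $w_p$,
and the claim follows.

Consequently $H$ is determined by entries $H_{0p}$ and $H_{pp'}$ indexed by
pairs. They satisfy
\begin{equation}
\label{eq:K5}
H_{pp'}=0\ \text{ if }|p\cap p'|=1,\qquad
\sum_{p'\ni i}H_{pp'}=H_{0p},\qquad
\sum_{p\ni i}H_{0p}=0,\qquad i=1,\dots,5 .
\end{equation}
Taking $i\in p$ in the middle equation gives $H_{pp}=H_{0p}$. Taking $i\notin p$
shows that any two of the three entries $H_{pp'}$ with $p'\cap p=\emptyset$ sum
to $H_{0p}$. So each of them equals $\frac12H_{0p}$. Since $H$ is symmetric and
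the Petersen graph is connected, $H_{0p}$ does not depend on $p$. The last
equation in~\eqref{eq:K5} now gives $H=0$.
\end{proof}

\begin{remark}
\label{rem:K5}
Cells and lines are the edges and the stars of the complete bipartite graph
$K_{n,n}$. Definition~\eqref{eq:vontope} makes sense for any graph, and it gives
a face of the lifted theta body of the line graph. For $K_5$, the homogeneous
equations are~\eqref{eq:K5}, and they have only the zero solution. The face is
then a single point, of rank six, and this point is a vertex of the face. So
Theorem~\ref{thm:main} is not a general property of such faces. Our proof uses
that the graph is bipartite through the signs $\epsilon_L$, and that every row
meets every column in Lemma~\ref{lem:completion}\ref{it:disjoint}.
\end{remark}

\section{Conclusions}
\label{sec:concl}

The vertices of the vontope are exactly the lifted permutations, so the theorem
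of Laurent and Poljak for max-cut has a full analogue for the \QAP, in spite of
degeneracy. Beyond the vertices, the codimension of the normal cone grows at
least linearly with the rank, uniformly in $n$. Both statements depend on the
relaxation: the characterization and the bound~\eqref{eq:main} fail for the
\DNN\ relaxation when $n\geq5$.

We have not determined the best constant in~\eqref{eq:main}. The least value of
$\ell$ over all points of rank $r$, in vontopes of all orders, equals $r-1$ for
$r\leq4$. For larger $r$ it lies between $\lceil\frac34(r-1)\rceil$ and $r-1$. By
Theorem~\ref{thm:main}\ref{it:better}, a value below $r-1$ can occur only for
the pattern of four defects described there, and we do not know whether it
does.

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{99}

\bibitem{AuroraMehta}
{\sc P.~K. Aurora and S.~K. Mehta}, {\em New facets of the QAP-polytope},
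arXiv:1409.0667, 2014.

\bibitem{BS}
{\sc T.~Banica and A.~Skalski}, {\em The quantum algebra of partial Hadamard
matrices}, Linear Algebra Appl., 469 (2015), pp.~364--380.

\bibitem{Calladine}
{\sc C.~R. Calladine}, {\em Buckminster Fuller's ``tensegrity'' structures and
Clerk Maxwell's rules for the construction of stiff frames}, Internat. J.
Solids Structures, 14 (1978), pp.~161--172.

\bibitem{ChenSoh}
{\sc J.~Chen and Y.~S. Soh}, {\em Exactness conditions for semidefinite
relaxations of the quadratic assignment problem}, arXiv:2409.08802, 2024.

\bibitem{CHS}
{\sc D.~Cifuentes, C.~Harris, and B.~Sturmfels}, {\em The geometry of
SDP-exactness in quadratic optimization}, Math. Program., 182 (2020),
pp.~399--428.

\bibitem{dCST}
{\sc M.~K. de~Carli~Silva and L.~Tun\c{c}el}, {\em Vertices of spectrahedra
arising from the elliptope, the theta body, and their relatives}, SIAM J.
Optim., 25 (2015), pp.~295--316. Numbering as in arXiv:1309.7415.

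\bibitem{Ganesan}
{\sc A.~Ganesan}, {\em Automorphism group of the complete transposition graph},
J. Algebraic Combin., 42 (2015), pp.~793--801. Numbering as in arXiv:1404.7363.

\bibitem{IJTW}
{\sc H.~Im, W.~L. Jung, D.~Torregrosa-Bel\'en, and H.~Wolkowicz}, {\em
Projection, degeneracy, and singularity degree for spectrahedra},
arXiv:2407.06408, 2024.

\bibitem{JK}
{\sc M.~J\"unger and V.~Kaibel}, {\em The QAP-polytope and the star
transformation}, Discrete Appl. Math., 111 (2001), pp.~283--306.

\bibitem{LP95}
{\sc M.~Laurent and S.~Poljak}, {\em On a positive semidefinite relaxation of
the cut polytope}, Linear Algebra Appl., 223/224 (1995), pp.~439--461.

\bibitem{LP96}
{\sc M.~Laurent and S.~Poljak}, {\em On the facial structure of the set of
correlation matrices}, SIAM J. Matrix Anal. Appl., 17 (1996), pp.~530--547.

\bibitem{MRV}
{\sc L.~Man\v{c}inska, D.~E. Roberson, and A.~Varvitsiotis}, {\em Graph
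isomorphism: physical resources, optimization models, and algebraic
characterizations}, Math. Program., 205 (2024), pp.~617--660.

\bibitem{OS}
{\sc V.~Ostrovskyi and Yu.~Samoilenko}, {\em Introduction to the Theory of
Representations of Finitely Presented $*$-Algebras. I. Representations by
Bounded Operators}, Harwood Academic Publishers, 1999.

\bibitem{Wang}
{\sc S.~Wang}, {\em Quantum symmetry groups of finite spaces}, Comm. Math.
Phys., 195 (1998), pp.~195--211.

\bibitem{Wanless}
{\sc I.~M. Wanless}, {\em Perfect factorisations of bipartite graphs and Latin
squares without proper subrectangles}, Electron. J. Combin., 6 (1999), R9.

\bibitem{ZKRW}
{\sc Q.~Zhao, S.~E. Karisch, F.~Rendl, and H.~Wolkowicz}, {\em Semidefinite
programming relaxations for the quadratic assignment problem}, J. Comb. Optim.,
2 (1998), pp.~71--109.

\end{thebibliography}
\end{document}
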